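# Unbiased Multi-Label Learning from Crowds with Unknown and Changing Transition Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourced multi-label learning (CMLL), the unbiased risk estimator and the generalization bound of Xia et al. (2024) take the annotators' transition matrices as given. We remove this requirement without using anchor points. We also allow the matrices to change arbitrarily after every $B$ instances, so that none of them need be estimable. For symmetric losses such as the Hamming loss, three annotators and three instances yield a risk estimator that is exactly unbiased, up to an additive constant and a positive factor per label. Such an estimator exists in no other case. It leads to a generalization bound that, for the Hamming loss, is minimax optimal in the sample size, the VC dimension, the number of labels, and the size and skill of the crowd. For non-symmetric losses such as cross-entropy, the optimal risk estimation error for $B\ge 6$ is $n^{-1/2}+e^{-\Theta(B)}n^{-1/4}$.

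## 1. Introduction

Multi-label learning (MLL) predicts several binary labels for each instance. Clean training labels are expensive, so they are often replaced by the answers of a crowd. Xia et al. (2024) formalized the resulting CMLL problem. They rewrote the clean risk in terms of the annotators' transition matrices and proved a generalization bound under the assumption that the true aggregated matrices are given. In practice they estimate these matrices from anchor points, that is, instances whose true label is certain. Their bound does not cover this step.

Anchor points need not exist, and crowds need not stay fixed. A worker may answer a few questions and leave, and a change of instructions may shift the bias of all workers at once. Each matrix then affects too few annotations to be estimated. Pooling over time does not restore the usual model, because annotators whose matrices change together become dependent. *Can a predictor be learned at the usual rate when the transition matrices can be neither known nor estimated?*

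We answer this question in a model where $M$ annotators label a batch of $B$ instances, after which all matrices may change. Our main tool is a product of three vote comparisons that turns unknown asymmetric noise into symmetric noise. It gives an **unbiased risk estimator that contains no transition matrix** (Theorem 1), and we determine exactly when such an estimator exists (Theorem 2). We then prove generalization bounds for symmetric and for general losses (Theorems 3 and 4), together with lower bounds (Theorems 5 and 6).

The table shows the worst-case dependence on the sample size $n$ for finite classes, with $M\ge3$ and the other parameters fixed.

| Task | Batch size | Optimal error |
|---|---|---|
| Learning under the Hamming loss | $B\le2$ | does not tend to $0$ |
| Learning under a symmetric loss | $B\ge3$ | $n^{-1/2}$ |
| Estimating a non-symmetric risk, $M=3$ | $B\le5$ | does not tend to $0$ |
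| Estimating a non-symmetric risk | $B\ge6$ | $n^{-1/2}+e^{-\Theta(B)}n^{-1/4}$ |

## 2. Related Work

### 2.1. Multi-Label Learning

A standard approach to MLL sums a binary loss over the labels (Zhang & Zhou, 2014). Like Xia et al. (2024), we study such losses and allow arbitrary dependence among the labels.

### 2.2. Weakly-Supervised Multi-Label Learning

Natarajan et al. (2013) introduced unbiased loss correction for known noise rates, and Xie & Huang (2023) extended it to MLL. Li et al. (2022) estimate the rates from label correlations.

Some objectives need no noise rates. Symmetric losses tolerate symmetric noise (Angluin & Laird, 1988; Ghosh et al., 2015). Asymmetric noise only rescales the covariance between label and prediction, a fact that underlies balanced-error minimization (Menon et al., 2015) and peer losses (Liu & Guo, 2020). We use both facts. On their own, they do not recover the ordinary risk when the noise is asymmetric and the class prior is unknown.

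### 2.3. Crowdsourcing

In the model of Dawid & Skene (1979), fixed matrices can be recovered from moments of order at most three (Jaffe et al., 2015; Zhang et al., 2016). We take the split into three groups from Zhang et al. Risk estimation and learning with an unknown fixed noise model were studied by Steinhardt & Liang (2016), Fu et al. (2020), Ibrahim et al. (2023) and, most recently, Hanada & Futami (2026). In particular, root-$n$ rates for a fixed crowd are known, and we do not claim them as new. Mazzetto et al. (2023) track drifting accuracies, with an error that grows with the drift. Our bounds do not depend on the size of the changes.

Our setting is an incidental parameter problem (Neyman & Scott, 1948). Chamberlain (2010) and Bonhomme (2012) study the elimination of such parameters from panel data. To our knowledge, the estimator, thresholds and rates below are new for changing crowds.

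## 3. Problem Setting

### 3.1. Multi-Label Learning

Let $(X,Y)\in\mathcal X\times\{0,1\}^K$, $W_k=2Y_k-1$ and $\pi_k=P(Y_k=1)$. Predictions lie in a set $\mathcal Z\subseteq\mathbb R$. The base loss $\ell:\mathcal Z\times\{0,1\}\to[0,\lambda]$ is $L$-Lipschitz in its first argument. The risk is

$$R(\boldsymbol f)=\sum_{k=1}^K R_k(f_k),\qquad R_k(f)=\mathbb E\,\ell(f(X),Y_k).$$

We decompose the loss as

$$\ell(z,y)=a(z)+(2y-1)h(z),\qquad a=\frac{\ell(\cdot,1)+\ell(\cdot,0)}2,\quad h=\frac{\ell(\cdot,1)-\ell(\cdot,0)}2. \tag{1}$$

We assume that $h$ is not constant, since otherwise labels play no role in comparing predictors. The loss is **symmetric** if $a$ is constant. The 0–1 loss, whose sum over labels is the Hamming loss, is symmetric, as are the sigmoid and ramp losses. Cross-entropy is not.

For a hypothesis class $\mathcal F$, let $\mathcal H_k=\{f_k:\boldsymbol f\in\mathcal F\}$. Its Rademacher complexity is

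$$\mathfrak R_n(\mathcal H_k)=\mathbb E\sup_{f\in\mathcal H_k}\frac1n\sum_{i=1}^n e_i f(X^i),$$

where the $e_i$ are independent uniform signs. We assume as usual that suprema are measurable and minima are attained. The letter $C$ denotes universal constants.

### 3.2. Crowdsourced Multi-Label Learning

**Data Generation Process.** There are $n=2NB$ independent copies $(X^i,Y^i)$ of $(X,Y)$, arranged in $2N$ batches of size $B$. The learner sees the features and the annotations $\tilde Y^i_{mk}\in\{0,1\}$ for $m\le M$ and $k\le K$.

Batch $t$ has its own transition matrices $T^{tmk}$, which are unknown and are chosen before the data are drawn. For each $k$, given all features and all $k$-th true labels, the $k$-th annotations are independent. For an instance $i$ in batch $t$ with $Y^i_k=y$, the annotation $\tilde Y^i_{mk}$ equals $y'$ with probability $T^{tmk}_{yy'}$. The *skill* of an annotator is

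$$\gamma_{tmk}=1-T^{tmk}_{01}-T^{tmk}_{10}.$$

Our upper bounds use two assumptions.

- **(A1)** $M\ge3$ and all skills are nonnegative. The annotators are split into known groups $G_1,G_2,G_3$, each of size at least $\lfloor M/3\rfloor$. For every batch and label, each group has average skill at least $1/\mu$.
- **(A2)** $\pi_k(1-\pi_k)\ge v>0$ for all $k$.

Here $\mu$ is the parameter of Xia et al. (2024), applied to each third of the crowd. If every skill is at least $1/\mu$, any balanced split satisfies (A1). Some condition like (A2) is necessary: with unknown matrices, a label that is always $0$ can produce the same annotations as one that is always $1$.

A fixed crowd is the case in which $T^{tmk}$ does not depend on $t$, and then one may take $B=n/2$. Throughout, put

$$\rho=\max\{1,\mu/\sqrt M\},\qquad c_0=\frac{v}{(25\rho)^3}.$$

## 4. The Proposed Method

### 4.1. Unbiased Risk Estimator

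For two instances $i,j$ in the same batch, compare the votes that group $r$ gives them on label $k$:

$$\sigma_{rk}(i,j)=\operatorname{clip}\left(\frac1{4\sqrt M}\sum_{m\in G_r}\big(\tilde Y^i_{mk}-\tilde Y^j_{mk}\big)\right),$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$. For three distinct instances in the same batch, define

$$\Psi_k(i,j,l)=\sigma_{1k}(i,j)\,\sigma_{2k}(j,l)\,\sigma_{3k}(j,l). \tag{2}$$

**Theorem 1.** *Assume (A1), (A2) and $B\ge3$. There are numbers $c_{tk}\ge c_0$ such that, for distinct $i,j,l$ in batch $t$,*

$$\mathbb E\big[\Psi_k(i,j,l)\mid X^i,Y^i_k\big]=c_{tk}\,(2Y^i_k-1). \tag{3}$$

*Consequently, if $\ell$ is symmetric, then for every $\boldsymbol f$,*

$$\mathbb E\sum_{k=1}^K\Psi_k(i,j,l)\,h(f_k(X^i))=\sum_{k=1}^K c_{tk}\big(R_k(f_k)-a\big). \tag{4}$$

Appendix A contains the proof.

**Remark.** In expectation, the last two factors of (2) keep only the case $Y^j_k\ne Y^l_k$. In that case $Y^j_k$ is a fair coin whatever the class prior, as in the trick of von Neumann (1951). The first factor therefore compares instance $i$ with a balanced reference, which cancels the annotators' bias. Unlike the estimators in Theorems 1 and 2 of Xia et al. (2024), the left side of (4) involves neither a transition matrix nor a posterior probability.

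Theorem 1 has an exact converse. Let $K=1$, and let $\tilde{\mathcal L}(f)$ be a statistic of one batch, defined for every $f:\mathcal X\to\mathcal Z$. Call it a *matrix-free estimator* if, for every distribution with $0<\pi_1<1$ and every crowd with positive skills,

$$\mathbb E\,\tilde{\mathcal L}(f)=A\,R(f)+A'\quad\text{for all }f.$$

The numbers $A>0$ and $A'$ may depend on the distribution and the crowd.

**Theorem 2.** *Let $|\mathcal X|\ge2$. A matrix-free estimator exists if and only if $\ell$ is symmetric, $M\ge3$ and $B\ge3$. No matrix-free estimator has $A\equiv1$.*

See Appendix B for the proof.

### 4.2. Training with Two Calibration Statistics

Minimizing the sample version of (4) directly gives a bound in which $\mathfrak R_n$ is multiplied by $1/c_0$. To improve this factor to $\rho$, we use (2) to estimate only two numbers per label. Fix $k$ and drop it from the notation. Write $a_f=a\circ f$, $h_f=h\circ f$ and

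$$U(\varphi)=\mathbb E[W\varphi(X)].$$

**First half.** Let $\hat{\mathbb E}$ denote the average over the instances of the first $N$ batches. Cut each of these batches into $\lfloor B/2\rfloor$ disjoint pairs, and let

$$D(f)=\text{average over the pairs }(i,j)\text{ of }\ \sigma_1(i,j)\big(h_f(X^i)-h_f(X^j)\big).$$

Choose $f^\circ\in\mathcal H_k$ with $|D(f^\circ)|\ge\frac12\sup_f|D(f)|$. Set $\varphi_0=1$ and $\varphi_1=h_{f^\circ}-\hat{\mathbb E}h_{f^\circ}$. Given two numbers $\hat u_0,\hat u_1$, define

$$\hat R_k(f)=\hat{\mathbb E}a_f+\hat u_0\,\hat{\mathbb E}h_f+\hat u_1\frac{D(f)}{D(f^\circ)}, \tag{5}$$

with $0/0=0$. This approximates $R_k$ uniformly when each $\hat u_s$ approximates $U(\varphi_s)$.

**Second half.** Cut each of the last $N$ batches into $\lfloor B/3\rfloor$ disjoint triples, and let

$$S(\varphi)=\text{average over the triples }(i,j,l)\text{ of }\ \Psi(i,j,l)\,\varphi(X^i).$$

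By (3), $\mathbb ES(\varphi)=\bar c\,U(\varphi)$, where $\bar c\ge c_0$ is the average of $c_{tk}$ over these batches. For a symmetric loss, the factor $\bar c$ does not affect the minimizer of (5). For other losses it must be removed, and Lemma 4 in Appendix D does so explicitly.

**Algorithm 1.** For each label $k$:

1. Compute $D$, $f^\circ$ and $\varphi_1$ from the first half.
2. From the second half, for $s=0,1$, compute $\hat u_s=S(\varphi_s)$ (*Option I*) or the estimate of $U(\varphi_s)$ given by Lemma 4 (*Option II*).
3. Form $\hat R_k$ by (5).

Option I outputs $\hat f_k\in\arg\min_{\mathcal H_k}\hat R_k$ for each $k$, so its output lies in $\prod_k\mathcal H_k$. It has no tuning parameter. Option II outputs a minimizer of $\hat R(\boldsymbol f)=\sum_k\hat R_k(f_k)$ over $\mathcal F$. It uses the bounds $\mu,v$ and the confidence level.

### 4.3. Generalization Error Bound

For $\delta\in(0,1)$, put $\tau=\max\{2,\log(1/\delta)\}$ and $\varepsilon=\sqrt{\tau/n}$.

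**Theorem 3.** *Assume (A1), (A2) and $B\ge3$, and let $\ell$ be symmetric. For every sequence of transition matrices, with probability at least $1-\delta$, the output of Option I satisfies*

$$R(\hat{\boldsymbol f})-\inf_{\mathcal F}R\le C\rho L\sum_{k=1}^K\mathfrak R_n(\mathcal H_k)+C\lambda K\frac{\rho^3}{v}\,\varepsilon. \tag{6}$$

**Theorem 4.** *Assume (A1), (A2) and $B\ge6$, with no symmetry condition on $\ell$. Let $\Lambda=(\rho/v)^C$. For every sequence of transition matrices, with probability at least $1-\delta$, Option II satisfies*

$$\sup_{\boldsymbol f\in\mathcal F}|\hat R(\boldsymbol f)-R(\boldsymbol f)|\le C\rho L\sum_{k=1}^K\mathfrak R_n(\mathcal H_k)+\Lambda\lambda K\Big(\varepsilon+e^{-B/\Lambda}\sqrt\varepsilon\Big). \tag{7}$$

*On this event, the excess risk of its output is at most twice the right side.*

Appendices C and D contain the proofs. The term $e^{-B/\Lambda}\sqrt\varepsilon$ is at most $\varepsilon$ once $B\ge\frac\Lambda4\log n$.

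**Remark.** For one known crowd, Theorem 3 of Xia et al. (2024) gives

$$2\sqrt2L_T\sum_k\mathfrak R_n(\mathcal H_k)+\lambda K(\mu+1)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Their Lipschitz constant $L_T$ is of order $\sqrt K\mu L$ when the labels share their matrices. Our bounds need neither known nor fixed matrices. Their complexity coefficient $\rho L$ decreases with $M$, and it reaches the clean-label order at $M=\mu^2$. In exchange, we assume (A1) and (A2), and our confidence term can be larger. Theorem 5 shows that its factor $\rho^3$ is unavoidable.

## 5. Lower Bounds

In this section $\mu\ge2$. Worst cases are taken over problems in which every skill is at least $1/\mu$ and every $\pi_k$ lies in $[1/4,3/4]$.

**Theorem 5.** *Let $\ell$ be the 0–1 loss and $\mathcal F=\mathcal H^K$, where $\mathcal H$ has VC dimension $d\ge1$. Let $\mathcal E$ be the minimax expected excess risk over all learners.*

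*(Threshold) If $M\le2$ or $B\le2$, then $\mathcal E$ is bounded below by a positive number independent of $n$.*

*(Rate) If $M,B\ge3$, then up to universal constants*

$$\mathcal E\asymp K\min\left\{1,\ \rho\sqrt{\frac dn}+\frac{\rho^3}{\sqrt n}\right\}.$$

*The lower bound holds even for a fixed crowd. Its first term holds even if that crowd is known.*

Thus, for the Hamming loss, replacing an unknown crowd after every three instances costs only a constant factor. Non-symmetric losses behave differently.

**Theorem 6.** *Let $K=1$ and $|\mathcal X|\ge2$, and let $\ell$ be non-symmetric.*

*(Threshold) If $M=3$ and $B\le5$, there is a constant predictor for which every risk estimator has worst-case expected error bounded below by a positive number independent of $n$.*

*(Rate) There are $c_\ell>0$ and a class $\mathcal F$ of two predictors with the following property. For all $M,B,N$, every rule that selects a member of $\mathcal F$ has, on some problem and with probability at least $1/11$, excess risk at least*

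$$c_\ell\big(n^{-1/2}+e^{-CMB}n^{-1/4}\big).$$

*The same holds for $\sup_{\mathcal F}|\hat R-R|$, for every risk estimator $\hat R$.*

Appendices E and F contain the proofs. Fix $M\ge3$, $\mu$ and a non-symmetric loss. By Theorems 4 and 6, batches of order $\log n$ are then necessary and sufficient for root-$n$ risk estimation over finite classes.

## 6. Conclusion

Risk-consistent CMLL does not require transition matrices to be known, fixed or estimable. Three annotators who share three instances suffice for symmetric losses, at the optimal rate in the Hamming case. For other losses, constant batch sizes slow risk estimation to $n^{-1/4}$ at best. We have not optimized the dependence on $v$ or the exponential constants in Theorems 4 and 6. Theorem 6 does not address learners that predict outside $\mathcal F$.

## A. Proof of Theorem 1

Fix a batch and a label, and drop their indices. Let $\mathcal G$ be the $\sigma$-field generated by the features and the true values of this label on all instances.

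**Lemma 1.** *There are $g_r\in[1/(25\rho),1]$ such that $\mathbb E[\sigma_r(i,j)\mid\mathcal G]=g_r(Y^i-Y^j)$ for all distinct $i,j$ in the batch.*

*Proof.* The conditional mean depends only on $(Y^i,Y^j)$. Since clip is odd, exchanging the two labels changes its sign. It therefore has the stated form, with $g_r\le1$.

For the lower bound, let $p_m=T^m_{01}$ and $\Gamma=\sum_{m\in G_r}\gamma_m$. By (A1), $\Gamma\ge M/(5\mu)$. For $s\in[0,1]$, take independent variables $\xi_m\sim\mathrm{Ber}(p_m+s\gamma_m)$ and $\xi'_m\sim\mathrm{Ber}(p_m)$, and put

$$V=\sum_{m\in G_r}(\xi_m-\xi'_m),\qquad F(s)=\mathbb E\operatorname{clip}\frac{V}{4\sqrt M}.$$

Then $F(0)=0$ and $F(1)=g_r$. By multilinearity in the Bernoulli means, $F'(s)=\sum_m\gamma_m\mathbb E I_m$. Here $I_m\ge0$ is the increase of the clipped quantity when $\xi_m$ is switched from $0$ to $1$. If $|V|\le3\sqrt M$, neither value is clipped, so $I_m=1/(4\sqrt M)$.

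The variable $V$ has mean $s\Gamma$ and variance at most $M/2$. When $s\Gamma\le\sqrt M$, Chebyshev's inequality gives $P(|V|\le3\sqrt M)\ge7/8$. Integrating $F'\ge0$ gives

$$g_r\ge\frac7{32}\cdot\frac{\Gamma}{\sqrt M}\min\Big\{1,\frac{\sqrt M}\Gamma\Big\}\ge\frac15\min\Big\{1,\frac{\sqrt M}{5\mu}\Big\}\ge\frac1{25\rho}.\qquad\square$$

*Proof of Theorem 1.* The three groups are independent given $\mathcal G$, so

$$\mathbb E[\Psi(i,j,l)\mid\mathcal G]=g_1g_2g_3\,(Y^i-Y^j)(Y^j-Y^l)^2.$$

The pair $(Y^j,Y^l)$ is independent of $(X^i,Y^i)$. It equals $(0,1)$ and $(1,0)$ with probability $\pi(1-\pi)$ each, and these values contribute $Y^i$ and $Y^i-1$. This proves (3) with

$$c=\pi(1-\pi)g_1g_2g_3\ge c_0. \tag{8}$$

Multiplying (3) by $h(f_k(X^i))$, taking expectations and using (1) gives (4). $\square$

## B. Proof of Theorem 2

We first construct pairs of problems that cannot be distinguished. The convexity step is in the spirit of Chamberlain (2010).

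**Lemma 2.** *Let $K=1$ and let $X$ be constant. In each case below, there are priors $\pi_-<\pi_+$ in $[1/4,3/4]$ and a law $\bar P$ for the annotations of one batch such that, under either prior, $\bar P$ is a finite mixture over crowds with all skills at least $1/2$.*

1. *$M\le2$ or $B\le2$. Here one can take $\pi_-<1/2<\pi_+$.*
2. *$M=3$ and $B\le5$.*

*Proof.* If $M\le2$, take $\pi\in\{1/4,3/4\}$ and $P(\tilde Y_m=1\mid Y)=(1+Y-\pi)/2$. The annotations have the same means and covariance under both priors, so they have the same law.

For the other cases, let $P_{\pi,\theta}$ be the law of a batch under prior $\pi$ and crowd $\theta\in\Theta$. It suffices to find $\pi_*\in(1/4,3/4)$ with the following property.

> $(*)$ A statistic with mean zero under every $P_{\pi_*,\theta}$ has mean zero under every $P_{\pi,\theta}$.

Indeed, the sample space is finite, so $(*)$ places all $P_{\pi,\theta}$ in the linear span $\mathcal V$ of the laws $P_{\pi_*,\theta}$. Choose a basis $P_{\pi_*,\theta_1},\dots,P_{\pi_*,\theta_s}$ of $\mathcal V$, and let $\bar P$ be its average. For $\pi$ near $\pi_*$, the laws $P_{\pi,\theta_1},\dots,P_{\pi,\theta_s}$ still form a basis. The coordinates of $\bar P$ in this basis stay positive by continuity, and they sum to one by total mass. Now take $\pi_-$ and $\pi_+$ on either side of $\pi_*$.

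*The case $B=2$.* Let all annotators have $T_{01}=p$ and $T_{11}=q$, where $0<p<q<1$ and $q-p>1/2$. The mean of any statistic has the form

$$(1-\pi)^2F(p,p)+2\pi(1-\pi)F(p,q)+\pi^2F(q,q)$$

for a symmetric polynomial $F$. If this vanishes on $\Theta$ at $\pi_*=1/2$, then $F(p,p)+2F(p,q)+F(q,q)$ is the zero polynomial. Setting $q=p$ gives $F(p,p)\equiv0$, and hence $F\equiv0$. This proves $(*)$. The case $B=1$ follows by taking a marginal.

*The case $M=3$, $B\le5$.* Let $\Theta$ be the set of all crowds with matrix entries in $(0,1)$ and skills above $1/2$, and let $\pi_*=1/3$. The mean of a statistic is a polynomial $F$ of degree at most $5$ in the seven moments $m_I=\mathbb E\prod_{r\in I}\tilde Y_r$, where $\emptyset\ne I\subseteq\{1,2,3\}$.

The three means and the central moments $C_{12},C_{13},C_{23},C_{123}$ form another coordinate system, and the change of coordinates is polynomial in both directions. In our model,

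$$C_{rs}=\pi(1-\pi)\gamma_r\gamma_s,\qquad C_{123}=\pi(1-\pi)(1-2\pi)\gamma_1\gamma_2\gamma_3.$$

Hence $H=2C_{123}^2-C_{12}C_{13}C_{23}$ vanishes at $\pi_*$.

Suppose that $F$ also vanishes at $\pi_*$. Division in the variable $C_{123}$ gives $F=F_2H+F_1C_{123}+F_0$, where $F_0$ and $F_1$ involve only the other six coordinates. These six range over an open set as $\theta$ varies, so

$$2F_0^2=F_1^2C_{12}C_{13}C_{23}$$

identically. Comparing the parity of the degrees in $C_{12}$ gives $F_0=F_1=0$, so $H$ divides $F$. In the moments $m_I$, however, $H$ has degree $6$, with leading term $9(m_1m_2m_3)^2$. Therefore $F\equiv0$, which proves $(*)$. $\square$

*Proof of Theorem 2.* Sufficiency follows from Theorem 1, because (2) does not depend on $\mu$ or $v$.

For necessity, let $X$ be uniform on two points $x_1,x_2$, and put $b_j=\mathbb E[W\mid X=x_j]$. For $z,z'\in\mathcal Z$, write $\Delta_a=a(z')-a(z)$ and $\Delta_h=h(z')-h(z)$. Let $f_0\equiv z$, and let $f_j$ be $f_0$ with its value at $x_j$ changed to $z'$. A matrix-free estimator satisfies

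$$P_j:=\mathbb E\big[\tilde{\mathcal L}(f_j)-\tilde{\mathcal L}(f_0)\big]=\frac A2(\Delta_a+\Delta_hb_j). \tag{9}$$

Each $P_j$ is a polynomial in $(b,p,q)$, where $p_m=T^m_{01}$ and $q_m=T^m_{11}$. It is invariant under $(b,p,q)\mapsto(-b,q,p)$, since this map only renames the hidden label.

By (9), the identity $P_1(\Delta_a+\Delta_hb_2)=P_2(\Delta_a+\Delta_hb_1)$ holds on an open set, and hence everywhere. By invariance it also holds with $-\Delta_h$ in place of $\Delta_h$. If $\Delta_a\Delta_h\ne0$, adding and subtracting the two identities gives $P_1=P_2$ and $P_1(b_2-b_1)=0$. Then $P_1\equiv0$, which contradicts $A>0$.

If neither $a$ nor $h$ is constant, some pair has $\Delta_a\Delta_h\ne0$. To see this, take two points at which $a$ differs. If $h$ agrees on them, take a third point at which $h$ is different, and pair it with one of the two at which $a$ is also different. So $\ell$ must be symmetric.

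For a symmetric loss and $\Delta_h\ne0$, the risks of the constant predictors $z'$ and $z$ differ by $(2\pi-1)\Delta_h$. If $M\le2$ or $B\le2$, Lemma 2 then forces $\mathbb E_{\bar P}[\tilde{\mathcal L}(z')-\tilde{\mathcal L}(z)]$ to be both positive and negative. So $M,B\ge3$.

Finally, if $A\equiv1$, then (9) is itself a polynomial identity. Invariance forces $\Delta_h=0$ for all $z,z'$, contrary to our assumption on $h$. $\square$

## C. Proof of Theorem 3

By scaling, assume $\lambda=1$, so that $|h|\le1/2$ and $|\varphi_0|,|\varphi_1|\le1$. Write $\|\cdot\|$ for the $L^\tau$ norm. We use three standard facts (Boucheron et al., 2013; Shalev-Shwartz & Ben-David, 2014, Lemma 26.9).

- *McDiarmid.* Suppose a function of $m$ independent variables changes by at most $b/m$ when one variable changes. Then it is within $Cb\sqrt{\tau/m}$ of its mean in $L^\tau$.
- *Bernstein.* An average of $m$ independent variables, bounded by $A$ and with variances at most $s^2$, is within $C(s\sqrt{\tau/m}+A\tau/m)$ of its mean in $L^\tau$.
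- *Contraction.* Applying an $L$-Lipschitz map to each coordinate, possibly a different map for each, multiplies an empirical Rademacher complexity by at most $L$.

**Lemma 3.** *For each $k$ there is a random variable $\Delta$ with $\|\Delta\|\le C(L\mathfrak R_n(\mathcal H_k)+\varepsilon)$ such that, for all $\hat u_0,\hat u_1$,*

$$\sup_{\mathcal H_k}|\hat R_k-R_k|\le175\rho\,\Delta+|\hat u_0-U(\varphi_0)|+2|\hat u_1-U(\varphi_1)|.$$

*Proof.* Let $\kappa(f)=\operatorname{Cov}(W,h_f(X))$. Let $\bar g\ge1/(25\rho)$ be the average of $g_1$ over the first $N$ batches. By Lemma 1,

$$\mathbb ED(f)=\bar g\,\mathbb E\big[(Y^i-Y^j)(h_f(X^i)-h_f(X^j))\big]=\bar g\,\kappa(f).$$

Let $\Delta$ be the largest of the three suprema

$$\sup_f|D(f)-\bar g\kappa(f)|,\qquad\sup_f|\hat{\mathbb E}h_f-\mathbb Eh_f|,\qquad\sup_f|\hat{\mathbb E}a_f-\mathbb Ea_f|.$$

The statistic $D$ is a difference of two averages, each of $m\ge n/6$ independent bounded terms. Given the data, each term is an $L$-Lipschitz function of the value of $f$ at one instance, because $|\sigma_1|\le1$. Symmetrization needs only independence of the terms, and the features are identically distributed. So symmetrization and contraction bound the expected one-sided uniform deviation of each average by $2L\mathfrak R_m(\mathcal H_k)$.

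Jensen's inequality gives $m\mathfrak R_m\le n\mathfrak R_n$, and McDiarmid's inequality adds $C\varepsilon$ in $L^\tau$. The other two suprema are treated in the same way. This proves the bound on $\|\Delta\|$.

Now fix $f$ and put $\eta=D(f)/D(f^\circ)$. Then $|\eta|\le2$ and $D(f)=\eta D(f^\circ)$, also when $D(f^\circ)=0$. Hence

$$|\kappa(f)-\eta\kappa(f^\circ)|\le3\Delta/\bar g.$$

With $b=\mathbb EW=U(\varphi_0)$, we have

$$R_k(f)=\mathbb Ea_f+b\,\mathbb Eh_f+\kappa(f),\qquad U(\varphi_1)=\kappa(f^\circ)+b\,(\mathbb E-\hat{\mathbb E})h_{f^\circ}.$$

So if $\hat u_s=U(\varphi_s)$ for $s=0,1$, the error of (5) is at most $4\Delta+3\Delta/\bar g\le175\rho\Delta$. The coefficients of $\hat u_0$ and $\hat u_1$ in (5) are at most $1$ and $2$ in absolute value, which gives the general case. $\square$

*Proof of Theorem 3.* Since $a$ is constant, dividing $\hat u_0$ and $\hat u_1$ by $\bar c$ does not change the minimizers of (5). We may therefore analyze $\hat u_s=S(\varphi_s)/\bar c$.

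Given the first half, $S(\varphi_s)$ is an average of at least $n/10$ independent terms in $[-1,1]$, and its mean is $\bar c\,U(\varphi_s)$. Hence $\|\hat u_s-U(\varphi_s)\|\le C\varepsilon/c_0$.

Because $\mathcal F\subseteq\prod_k\mathcal H_k$, the excess risk is at most

$$Z=2\sum_k\sup_{\mathcal H_k}|\hat R_k-R_k|.$$

By Lemma 3 and Minkowski's inequality, $\|Z\|$ is at most the right side of (6). Markov's inequality gives $P(Z>e\|Z\|)\le e^{-\tau}\le\delta$. $\square$

## D. Proof of Theorem 4

Keep the conventions of Appendix C. Write $\lesssim$ for an inequality up to a factor $c_0^{-C}$. Since $\rho/v\ge4$, such a factor is at most a universal power of $\rho/v$.

**Lemma 4.** *Let $B\ge6$, and fix $\varphi$ with $|\varphi|\le1$. There is an estimator $\hat u$ of $u=U(\varphi)$, computed from the second half and from $c_0$ and $\varepsilon$, such that*

$$\|\hat u-u\|\lesssim\varepsilon+e^{-c_0^4B/24}\sqrt\varepsilon.$$

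*Proof.* If $\varepsilon>1$, take $\hat u=0$. Otherwise put

$$J=\min\{\lfloor B/6\rfloor,\lfloor1/\varepsilon\rfloor\},\qquad\beta=e^{-c_0^4J}.$$

Cut every batch of the second half into $\lfloor B/(6J)\rfloor$ *runs*, each made of $J$ disjoint sextuples. The total number $N'$ of runs satisfies $N'J\ge n/24$. Write $S=S(\varphi)$, so that $\|S-\bar cu\|\le C\varepsilon$.

*Step 1: estimating $u^2$.* Number the instances of a sextuple $1,\dots,6$, and define

$$Q=\tfrac12\,\sigma_1(1,2)\,\sigma_1(3,4)\,\sigma_2(1,2)\,\sigma_2(3,4)\,\sigma_3(1,3)\,\sigma_3(4,2),$$

$$Q'=\Psi(1,2,3)\,\varphi(X^1)\,\Psi(4,5,6)\,\varphi(X^4).$$

The six factors of $Q$ use disjoint sets of annotations. By Lemma 1, its conditional mean is

$$\tfrac12(g_1g_2g_3)^2(Y^1-Y^2)^2(Y^3-Y^4)^2(Y^1-Y^3)(Y^4-Y^2).$$

The product of label differences equals $1$ on the patterns $1001$ and $0110$, and it is $0$ otherwise. Thus $\mathbb EQ=c_t^2$ in batch $t$, by (8). Independence of the two triples and (3) give $\mathbb EQ'=c_t^2u^2$.

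Let $\bar Q$ and $\bar Q'$ be the averages over all sextuples. In $L^\tau$ they are within $C\varepsilon$ of $\overline{c^2}$ and $\overline{c^2}u^2$, where $\overline{c^2}\ge c_0^2$ is the average of $c_t^2$. Therefore

$$\hat w=\frac{\max\{\bar Q',0\}}{\max\{\bar Q,c_0^2\}}\qquad\text{satisfies}\qquad\|\hat w-u^2\|\lesssim\varepsilon.$$

*Step 2: estimating $\bar c$.* We take a square root through a power series, a device familiar from Bernoulli factories (Nacu & Peres, 2005). Write $1-\sqrt{1-y}=\sum_{j\ge1}\alpha_jy^j$, where $\alpha_j>0$ and $\sum_j\alpha_j=1$.

Consider a run in batch $t$ with values $Q_1,\dots,Q_J$. Let $H_j$ be the average of $\prod_{i\in I}(1-c_0^2Q_i)$ over all $j$-element subsets $I$, and put

$$\xi=\frac1{c_0}\Big(1-\sum_{j=1}^J\alpha_jH_j\Big).$$

We have $\mathbb EH_j=y^j$ with $y=1-c_0^2c_t^2\in[0,1-c_0^4]$. Since $\sqrt{1-y}=c_0c_t$, it follows that

$$0\le\mathbb E\xi-c_t\le\beta/c_0,\qquad0\le\mathbb E\xi\le1/c_0.$$

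Since $|Q|\le1/2$, we also have $\mathbb E(1-c_0^2Q)^2\le1-2c_0^4+c_0^4/4\le1-c_0^4$. A U-statistic of order $j$ on $J$ i.i.d. variables has variance at most $j/J$ times that of its kernel (Hoeffding, 1948). Hence

$$\operatorname{Var}H_j\le\frac jJe^{-c_0^4j}\le\frac1{c_0^4J},\qquad\text{and so}\qquad\operatorname{Var}\xi\le\frac1{c_0^6J}.$$

Truncate $\xi$ to $[-A,A]$, where $A=2/(c_0J\varepsilon)\ge2/c_0$. This does not increase its variance. It changes its mean by at most

$$\mathbb E\big(|\xi-\mathbb E\xi|-A/2\big)_+\le\frac{\operatorname{Var}\xi}{2A}\lesssim\varepsilon.$$

By Bernstein's inequality, the average of the truncated values over all runs deviates from its mean in $L^\tau$ by

$$\lesssim\sqrt{\frac{\tau}{N'J}}+\frac{\tau}{N'J\varepsilon}\lesssim\varepsilon.$$

Let $\hat c$ be the larger of this average and $c_0$. Every batch has the same number of runs, so the average of $c_t$ over runs is $\bar c\ge c_0$.

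*Step 3: combining the estimates.* The preceding bounds give a random variable $E\ge0$ with $\|E\|\lesssim\varepsilon$ and

$$|S-\bar cu|\le c_0E,\qquad|\hat w-u^2|\le E,\qquad|\hat c-\bar c|\le c_0E+\beta/c_0.$$

Put $\theta=\sqrt{\varepsilon/\beta}$, and define

$$\hat u=\begin{cases}\operatorname{sign}(S)\sqrt{\hat w},&\hat w\ge\theta^2,\\ S/\hat c,&\hat w<\theta^2.\end{cases}$$

In the first case, $\big|\sqrt{\hat w}-|u|\big|\le E/\theta$. The signs of $S$ and $u$ can differ only if $|u|\le E$. So $|\hat u-u|\le E/\theta+2E$.

In the second case, $|u|\le\sqrt{\theta^2+E}\le\theta+E/\theta$. Using also $|u|\le1$ and $\beta\le1$, we get

$$|\hat u-u|\le E+|u|\big(E+\beta/c_0^2\big)\le2E+c_0^{-2}(\beta\theta+E/\theta).$$

Together these give $\|\hat u-u\|\lesssim\varepsilon+\sqrt{\beta\varepsilon}$. If $J=\lfloor B/6\rfloor$, then $\sqrt\beta\le e^{-c_0^4B/24}$. Otherwise $J\ge1/(2\varepsilon)$, so $\beta\le2\varepsilon/c_0^4$ and $\sqrt{\beta\varepsilon}\lesssim\varepsilon$. $\square$

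*Proof of Theorem 4.* Condition on the first half, and apply Lemma 4 to $\varphi_0$ and $\varphi_1$. Insert the resulting bounds into Lemma 3. Minkowski's inequality over $k$ and Markov's inequality give (7), as in Appendix C. A minimizer of $\hat R$ has excess risk at most $2\sup_{\mathcal F}|\hat R-R|$. $\square$

## E. Proof of Theorem 5

We use $\mathrm{KL}\le\chi^2$ and the Bretagnolle–Huber inequality (Tsybakov, 2009). The latter implies that if two laws have $\mathrm{KL}\le1$, then every test between them has average error probability at least $1/(4e)>1/11$.

In each construction below, $X$ is supported on a shattered set, so the Bayes predictor belongs to $\mathcal F$. Different labels, together with their annotations, are independent given $X$. Write $\tilde W_m=2\tilde Y_m-1$ and $\gamma=1/\mu$.

**Threshold.** Apply Lemma 2 to the first label, drawing the crowd of each batch independently from the mixture. The data have the same law under $\pi_-$ and $\pi_+$, while the optimal predictions differ. The average excess risk is therefore at least $\frac12\min_\pm|2\pi_\pm-1|$. Some prior and some deterministic sequence of crowds give at least this average.

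**Rate, upper bound.** The proof of Theorem 3 with $\tau=2$ bounds the expected excess risk. Use $v=3/16$, the standard bound $\mathfrak R_n(\mathcal H)\le C\sqrt{d/n}$, and the trivial bound $K$.

**Rate, first term.** Let $X$ be uniform on $d$ shattered points. At each point and for each label, let $\mathbb E[W_k\mid X]=\pm s$ with $s\le1/2$. Every annotator has $\mathbb E[\tilde W_m\mid W]=\gamma W$.

Let $Q_0$ and $Q_1$ be the laws of the $M$ annotations given $Y=0$ and $Y=1$. At a given point, the two signs give the laws

$$P_\pm=\tfrac12(Q_1+Q_0)\pm\tfrac s2(Q_1-Q_0),$$

and

$$\chi^2(P_+\|P_-)\le4s^2\sum\frac{(Q_1-Q_0)^2}{Q_1+Q_0}\le8s^2\sum\big(\sqrt{Q_1}-\sqrt{Q_0}\big)^2=16s^2\big(1-(1-\gamma^2)^{M/2}\big)\le\frac{16s^2}{\rho^2}. \tag{10}$$

Take $s=\frac14\min\{1,\rho\sqrt{d/n}\}$. Two problems that differ in one of the $Kd$ signs then have sample laws with $\mathrm{KL}\le1$. Each wrong sign costs $s/d$. Averaging over all sign vectors gives expected excess risk at least $Ks/11$.

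**Rate, second term.** If $\rho=1$, the first term dominates. So assume $M\gamma^2=\rho^{-2}<1$. We match low-order moments, as is usual for weak-signal mixtures (see Balanov et al., 2026).

Let $X$ be constant. For each label, let $\mathbb EW=b=\pm s$ with $s\le1/2$, and let $\mathbb E[\tilde W_m\mid W]=\gamma(W-b)$. This is a fixed crowd in which every skill is $\gamma$.

Let $V$ have the law of $W-b$ when $b=s$. Under $b=-s$, the variable $W-b$ has the law of $-V$. Relative to the uniform law on $\{\pm1\}^M$, the annotations therefore have densities

$$p_\pm(w)=\mathbb E\prod_{m}(1\pm\gamma Vw_m).$$

We have $\mathbb EV=0$ and $\mathbb EV^2\le1$. For odd $r\ge3$,

$$|\mathbb EV^r|=\frac{1-s^2}2\big((1+s)^{r-1}-(1-s)^{r-1}\big)\le2^{r-2}s.$$

Parseval's identity gives

$$\|p_+-p_-\|_2^2=4\sum_{r\ge3\text{ odd}}\binom Mr\gamma^{2r}(\mathbb EV^r)^2\le s^2\sum_{r\ge3}\frac{(4M\gamma^2)^r}{r!}\le\frac{e^4s^2}{\rho^6}.$$

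Also $|\gamma V|\le3/4$, and $\log(1+x)\ge x-4x^2$ for $x\ge-3/4$. Jensen's inequality then gives $p_-\ge e^{-4M\gamma^2}\ge e^{-4}$. Hence $\chi^2\le e^8s^2/\rho^6$.

Take $s=e^{-4}\min\{1,\rho^3/\sqrt n\}$. Two problems that differ in one of the $K$ signs have sample laws with $\mathrm{KL}\le1$, and each wrong sign costs $s$. The average excess risk is at least $Ks/11$. Taking the larger of the two lower bounds completes the proof. $\square$

## F. Proof of Theorem 6

**Threshold.** Choose $z$ with $h(z)\ne0$. The constant predictor $z$ has risk $a(z)+(2\pi-1)h(z)$. By the second case of Lemma 2, two distinct priors give the same data law when the crowds are drawn independently for each batch. Every estimator thus has expected error at least $(\pi_+-\pi_-)|h(z)|$ for some prior and some sequence of crowds.

**Rate.** As in Appendix B, choose $z,z'$ with $\Delta_a\Delta_h\ne0$. Identify two points of $\mathcal X$ with $\pm1$, and let

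$$\mathbb EX=\zeta,\qquad\mathbb E[W\mid X]=sX.$$

Let $f(1)=f'(-1)=z'$ and $f(-1)=f'(1)=z$, and take $\mathcal F=\{f,f'\}$. By (1),

$$R(f)-R(f')=\Delta_a\zeta+\Delta_hs. \tag{11}$$

For the $n^{-1/2}$ term, take $\zeta=0$ and $s=\pm1/(4\sqrt n)$, and use the crowd of (10). The two sample laws have $\mathrm{KL}\le1$, and (11) equals $\pm\Delta_h/(4\sqrt n)$.

For the other term we use moment-matching priors, following Lepski et al. (1999) and Cai & Low (2011). In each batch, all annotators have $\mathbb E[\tilde W_m\mid W]=\theta W$, where the skill $\theta\in[1/2,3/4]$ is drawn afresh.

*Step 1: two laws for the skill.* Let $\nu$ be uniform on $[1/2,3/4]$. Its orthonormal polynomials are $q_j(\theta)=\sqrt{2j+1}\,P_j(8\theta-5)$, where $P_j$ is the Legendre polynomial. We have $|P_j(x)|\le1$ for $|x|\le1$ and $|P_j(x)|\le(2|x|)^j$ for $|x|\ge1$. In particular, $|q_j|\le\sqrt{2j+1}\,26^j$ on $[-1,1]$.

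Write $F^{\rm odd}(\theta)=(F(\theta)-F(-\theta))/2$, and define

$$\omega=\sum_{j=0}^{MB}\Big(\int q_j^{\rm odd}\,d\nu\Big)q_j.$$

Then $\int F\omega\,d\nu=\int F^{\rm odd}\,d\nu$ for every polynomial $F$ of degree at most $MB$. On $[1/2,3/4]$,

$$|\omega|\le\sum_{j\le MB}(2j+1)26^j\le104^{MB}.$$

Put $\eta=104^{-MB}$ and $d\nu'=(1+\eta\omega)\,d\nu$. This is a probability measure. Up to degree $MB$, its even moments equal those of $\nu$, and its odd moments are $1+\eta$ times those of $\nu$.

*Step 2: two problems.* Put

$$s_0=\min\{1,|\Delta_a/\Delta_h|\}\,8^{-MB}n^{-1/4},\qquad\zeta=-\Big(1+\frac\eta2\Big)\frac{\Delta_h}{\Delta_a}s_0.$$

The first problem has $s=(1+\eta)s_0$ and skill law $\nu$. The second has $s=s_0$ and skill law $\nu'$. Both use this $\zeta$. We have $|\zeta|\le1/4$ and $s\le1/4$, so both priors lie in $[1/4,3/4]$. By (11), the risk differences in the two problems are $\pm\Delta_h\eta s_0/2$.

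*Step 3: their distance.* Let $e_\theta(w)$ and $o_\theta(w)$ be the even and odd parts, in $\theta$, of $\prod_m(1+\theta w_m)$. Given the features and $\theta$, the annotations of a batch have density

$$\prod_{i=1}^B\big(e_\theta(w^i)+sX^io_\theta(w^i)\big)=\sum_{j=0}^Bs^jF_j(\theta)$$

relative to the uniform law. This density is at least $4^{-MB}$. Each $F_j$ is a polynomial of degree at most $MB$ with the same parity as $j$, and $|F_j|\le\binom Bj2^{MB}$.

After integration over $\theta$, the terms $j=0$ and $j=1$ agree in the two problems, by Step 1. In either problem the remaining terms total at most $(2s_0)^2\,2^B2^{MB}\le4s_0^2\,4^{MB}$ in absolute value. The features have the same law in both problems. So for one batch,

$$\chi^2\le\big(8s_0^2\,4^{MB}\big)^2\,4^{MB}=64^{MB+1}s_0^4\le\frac1n.$$

The batches are independent, so the sample laws have $\mathrm{KL}\le1$. Every selection rule therefore errs with probability at least $1/11$ in one of the two problems, and hence for some deterministic sequence of crowds. An error costs

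$$\frac{|\Delta_h|\eta s_0}2=\frac12\min\{|\Delta_a|,|\Delta_h|\}\,832^{-MB}n^{-1/4}.$$

Taking the larger of the two lower bounds proves the claim for selection rules. Any risk estimator $\hat R$ defines a selection rule with excess risk at most $2\sup_{\mathcal F}|\hat R-R|$. The claim for risk estimators follows after halving $c_\ell$. $\square$
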